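# One Semismooth Newton Step per Sample Keeps Track of a Global Minimizer in Nonconvex Model Predictive Control under Small Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suboptimal model predictive control (MPC) replaces the solution of a nonconvex optimal control problem by a few warmstarted iterations per sample. Existing guarantees that these iterations follow the global minimizer assume that it is a regular function of the state. This paper shows that the closed loop can produce the required regularity by itself. We consider input-constrained control-affine systems with a quadratic input cost, fast sampling and a long horizon. The controller starts near one global minimizer, which may be nonunique and degenerate. We assume that this plan spends little time near active set changes and that the linearization along it becomes controllable. From that time on, the global minimizer is unique, one linear solve per sample tracks it, and the plant-optimizer system is input-to-state stable for disturbances up to $\exp(-L^\alpha)$. Here $L$ bounds the data and $\alpha$ is an absolute constant, so the margin has no further dependence on dimension or horizon. An exponentially small margin is unavoidable: after the initial plan has been followed for one time unit under a disturbance of size $\exp(-c\sqrt L)$, locating the global minimizer can require a number of cost evaluations that is exponential in the dimension.

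## I. Introduction

Model predictive control (MPC) [2] is usually analyzed under the premise that a nonconvex optimal control problem (OCP) is solved to global optimality at every sample. A real-time implementation can afford only a few Newton-type iterations, started from the previous result [3]. It is then natural to ask whether such a local method realizes the ideal controller.

Liao-McPherson, Nicotra and Kolmanovsky [1] studied this question for the semismooth predictor-corrector (SSPC) method, treating the optimizer as a dynamic system and using input-to-state stability (ISS). They assume that every Karush-Kuhn-Tucker point is strongly regular, and they take the global minimizer to be a function of the state. Related hypotheses underlie the later theory. Strong regularity is assumed in [4], a Lipschitz solution map and a contractive iteration in [5], and uniform second order conditions in [6], [7]. Jumps of the solution are allowed in [8], provided that they stay within the region of local convergence. Zanelli, Tran-Dinh and Diehl [5, Section 2.2] identify as unresolved the need to assume that the tracked branch is the global minimizer. The approach of [9], [10] obtains stability without regularity, but does not show that the optimum is tracked.

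These hypotheses exclude ordinary situations. If a cost penalizes an obstacle that can be passed on either side, the global minimizer jumps as the state varies. Moreover, global optimality of a branch cannot be verified by local computations.

This paper derives regularity and global optimality along the closed loop from first order conditions on a single globally optimal initial plan. The setting is an input-constrained control-affine system with a quadratic input cost, a short sampling period and a long horizon. The first condition is that a controllability Gramian along the plan becomes positive definite. The second is that the plan spends little time near active set changes, which for box constraints can be enforced by an arbitrarily small periodic tightening. There are three results.

1. Once the Gramian is positive definite, the OCP has a unique, uniformly regular global minimizer at all states near the planned trajectory (Theorem 1). No convexity, uniqueness or second order condition is assumed along the plan.
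2. Under small persistent disturbances, one linear solve per sample tracks this minimizer through active set changes, and the interconnection is ISS (Theorems 2 and 3). The constants depend only on a bound $L$ on the data.
3. The admissible disturbance is exponentially small in a power of $L$. No black-box method that initially follows the plan avoids this at a cost subexponential in the dimension (Theorem 4).

The mechanism has classical roots. By Jacobi's theory, a minimizing geodesic has no cut or conjugate point in its interior, and Mather's graph theorem [11] is a related statement. Cannarsa and Frankowska [12], and the same authors with Scarinci [13], showed in continuous time that a proximal subgradient of the value function excludes conjugate points when the Hamiltonian is smooth along the trajectory. Section V is a quantitative discrete counterpart for receding horizons and for the nonsmooth Hamiltonian systems caused by saturation. The condition on active set changes resembles the one used for mesh independence in [14]. The lower bound uses the hidden well technique of [15].

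## II. Problem Setting and Control Strategy

Consider the system
$$x_{k+1}=x_k+\tau\big(f(x_k,u_k)+w_k\big),\qquad f(x,u)=a(x)+B(x)u, \tag{1}$$
with state $x_k\in\mathbb R^n$, input $u_k\in U_k\subseteq\mathbb R^{n_u}$, disturbance $w_k$ and sampling period $\tau$. At time $k$, ideal MPC applies the first input of a global minimizer of
$$\begin{aligned}\min_{\xi,\mu}\quad&\tfrac12\xi_N^TP\xi_N+\tau\sum_{i=0}^{N-1}l(\xi_i,\mu_i),\qquad l(\xi,\mu)=q(\xi)+\tfrac12|\mu|^2,\\ \text{s.t.}\quad&\xi_0=x,\quad \xi_{i+1}=\xi_i+\tau f(\xi_i,\mu_i),\quad \mu_i\in U_{k+i},\end{aligned}\tag{2}$$
with $x=x_k$. Let $T=N\tau$, and let $V_N(x)$ be the optimal value, which is attained by coercivity. Dependence on time through the input sets is suppressed when it is clear. Vectors carry Euclidean norms, and linear and multilinear maps carry the induced norms.

**Assumption 1.** The following hold for some $L\ge2$.

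(a) The functions $a,B,q$ are $\mathcal C^3$, with $a(0)=0$, $q(0)=0$ and $q(x)\ge|x|^2/L$. The matrix $B$, the derivatives of $a$ and $B$ of orders 1 to 3, and those of $q$ of orders 2 and 3 are bounded by $L$ on $\mathbb R^n$.

(b) Each $U_k$ is closed and convex and contains the ball of radius $1/L$ about the origin.

(c) With $A=a'(0)$, $B_\circ=B(0)$ and $Q=\nabla^2q(0)$, we have $0\prec P\preceq LI$ and $A^TP+PA-PB_\circ B_\circ^TP+Q=0$.

Let $h(\xi,\mu,\lambda)=l(\xi,\mu)+\lambda^Tf(\xi,\mu)$, and let $H(\xi,\lambda)$ be its minimum over the input set. The minimum is attained at $\mu=\Pi(\sigma)$, where $\sigma=-B(\xi)^T\lambda$ and $\Pi$ is the projection onto that set. The gradient $\nabla H=(H_\xi,H_\lambda)$ equals $(h_\xi,f)$ at this input and is locally Lipschitz.

A *plan* is a sequence $z=(z_0,\dots,z_N)$ with $z_i=(\xi_i,\lambda_i)$ and norm $\|z\|=\max_i|z_i|$. Its inputs are $\mu_i=\Pi(\sigma_i)$, where $\sigma_i=-B(\xi_i)^T\lambda_{i+1}$. The first order conditions for (2) are $F(z,x)=0$, where
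$$F(z,x)=\begin{bmatrix}\xi_0-x\\ \left(\begin{matrix}\xi_{i+1}-\xi_i-\tau H_\lambda(\xi_i,\lambda_{i+1})\\ \lambda_i-\lambda_{i+1}-\tau H_\xi(\xi_i,\lambda_{i+1})\end{matrix}\right)_{0\le i<N}\\ \lambda_N-P\xi_N\end{bmatrix}. \tag{3}$$
An *extremal* is a plan for which all rows of (3) other than the first vanish, and $J(z)$ denotes its cost. A *minimizer* always means a global minimizer together with its costates.

Fix a minimizer $\bar z$ at time $0$, called the *reference*. Let $d_i$ be the radius of the largest open ball about $\bar\sigma_i$ on which $\Pi$ has an $L$-Lipschitz derivative. Let $D_i=\Pi'(\bar\sigma_i)\succeq0$ if $d_i>0$, and $D_i=0$ otherwise. For a box, $d_i$ is the distance to an active set change and $D_i$ selects the unsaturated inputs. With $A_i=I+\tau f_x(\bar\xi_i,\bar\mu_i)$ and $B_i=B(\bar\xi_i)$, define the Gramians
$$W_0=0,\qquad W_{i+1}=A_iW_iA_i^T+\tau B_iD_iB_i^T .$$

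**Assumption 2.** With $\varepsilon=\exp(-L)$, the reference satisfies:

(a) $J(\bar z)\le L$ and $\|\bar z\|\le L$;

(b) $W_{k_0}\succeq\varepsilon I$ for some $k_0$ with $k_0\tau\le L$;

(c) $\tau\,\#\{i:d_i\le s\}\le(s+\sqrt\tau)/\varepsilon$ for $0\le s\le\varepsilon$.

These conditions can be evaluated from $\bar z$. Both assumptions remain true when $L$ is increased. Condition (c) is vacuous without input constraints, and it allows weakly active constraints at some stages.

*Constants.* The symbol $C$ denotes numbers in $[1,L^c]$, and $\Lambda$ denotes numbers in $[1,\exp(L^c)]$, where $c$ is absolute. Both may change between occurrences. The constants in $O(\cdot)$ are of type $C$. Except in Section VIII, we assume that
$$\tau\le\exp(-L^\alpha),\qquad T\ge L^\alpha,\qquad\text{and we write }\ \eta=\exp(-\sqrt T). \tag{4}$$
The absolute exponent $\alpha$ is chosen last. Thus $\sqrt\tau$, $\sqrt\eta$ and $T\eta$ are smaller than each of the finitely many thresholds $1/\Lambda$ that occur, and $C\exp(-T/C)\le\eta$.

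The next result, proven in the appendix, shows that (c) can be enforced by design.

**Proposition 1.** *Let $U$ be a box containing the ball of radius $2/L$ about the origin. For $0<\zeta\le1/2$ and $M=\lceil\tau^{-1/2}\rceil$, let $U_k=\big(1-\zeta\,(k\bmod M)/M\big)U$. Under Assumptions 1 and 2(a), condition 2(c) holds with $L$ replaced by $L+\log(C/\zeta)$.*

Section III collects preliminary estimates and Section IV describes the method. Section V proves regularity, Sections VI and VII prove the ISS properties, and Section VIII gives the lower bound.

## III. Background

The lemmas of this section use standard arguments, cf. [2], and are proven in the appendix. For a feasible trajectory, $v_i$ denotes the cost from stage $i$ onward, including the terminal cost.

**Lemma 1.** *Under Assumption 1:*

*(i) For any horizon $N'$, feasible trajectories satisfy $|\xi_i|^2\le Cv_i$, and $V_{N'}(x)\le C|x|^2$ for $|x|\le1/C$.*

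*(ii) Extremals satisfy $|\lambda_i|^2\le Cv_i$ whenever $v_i\le1/C$.*

*(iii) If $N'\ge N/2$ and $V_{N'}(x)\le2L$, then every minimizer at $x$ with horizon $N'$ satisfies $v_i\le C\exp(-i\tau/C)|x|^2$ and $\|z\|\le\Lambda$. Moreover, $V_{N''}(x)\le V_{N'}(x)+\eta$ for all $N''\ge N/2$.*

For a vector $b$ with the structure of (3), let $|b|_*$ be the sum of three terms: the norm of its first row, the norm of its last row, and the largest sum of $|b_i|$ over at most $\lceil1/\tau\rceil$ consecutive stages. For matrices $G=(G_0,\dots,G_{N-1})$, let $\mathcal M_G$ be the square linear operator obtained from (3) by setting $x=0$ and replacing $\nabla H$ at stage $i$ by the linear map $G_i$.

**Lemma 2.** *There is $r\ge1/C$ such that $|\sigma|\le1/(2L)$ on the ball $|(\xi,\lambda)|\le4r$ and the following holds for any horizon. If every $G_i$ is a convex combination of Hessians of $H$ on this ball, then $\|\Delta\|\le C|\mathcal M_G\Delta|_*$ for all $\Delta$.*

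We fix such an $r$, small enough also for the proof of Lemma 3. By Lemma 1 we can then fix:

- a radius $r_1\in[1/C,r]$ such that minimizers at $|x|\le2r_1$ have norm at most $r$ and cost at most $2L$;
- an index $m\ge k_0$, with $m\tau\le C$, such that the minimizers in Lemma 1(iii) satisfy $|z_i|\le r_1$ for $i\ge m$.

By (4), $m\le N/2$. Set $\bar z_i=0$ for $i>N$ and define the shifted references $p^k=(\bar z_k,\dots,\bar z_{k+N})$. At most one stage of $p^k$ violates (3), and it does so by $O(|\bar z_N|)$. Hence
$$|F(p^k,\bar\xi_k)|_*\le\eta. \tag{5}$$

Let $z$ be an extremal with $\|z\|\le\Lambda$, and let $(\xi+\tilde\xi,\mu+\tilde\mu)$ be a feasible trajectory with $|\tilde\xi_i|,|\tilde\mu_i|\le1$. Write $\tilde l_i$ for the change in stage cost. Summation by parts with the costate equation, followed by a Taylor expansion of $h$, gives
$$\tau\sum_{i<k}\tilde l_i+\lambda_k^T\tilde\xi_k-\lambda_0^T\tilde\xi_0=\tau\sum_{i<k}\Big[(\mu_i-\sigma_i)^T\tilde\mu_i+O\big(\Lambda|\tilde\xi_i|^2+\Lambda|\tilde\mu_i|^2\big)\Big]. \tag{6}$$
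For $k=N$, the term $\lambda_N^T\tilde\xi_N$ is the change in terminal cost up to $O(|\tilde\xi_N|^2)$. If $\mu_i+\tilde\mu_i=\Pi(\sigma_i+\tilde\sigma_i)$, the variational inequalities of the two projections give
$$0\le(\mu_i-\sigma_i)^T\tilde\mu_i\le\tilde\sigma_i^T\tilde\mu_i\le|\tilde\sigma_i|^2. \tag{7}$$

**Lemma 3.** *Let $z$ be a minimizer as in Lemma 1(iii), or an extremal at time $k$ with $\|z-p^k\|\le r$. Let $N'$ be its horizon. Then*
$$V_{N'}(x)\le J(z)+\lambda_0^T(x-\xi_0)+\Lambda|x-\xi_0|^2\qquad\text{for }|x-\xi_0|\le1/\Lambda .$$

## IV. The Semismooth Predictor Corrector Method

The controller stores a plan $z^k$, starting from a guess $z^0$. The predictor is the shift $\mathcal Pz=(z_1,\dots,z_N,z_N)$, which is linear and nonexpansive. For $k\ge1$, put $\hat z^k=\mathcal Pz^{k-1}$ and
$$z^k=\begin{cases}\hat z^k,&k<k_0,\\ \hat z^k-\mathcal M_G^{-1}F(\hat z^k,x_k),&k\ge k_0,\end{cases} \tag{8}$$
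where $G_i$ is any Clarke Jacobian [16] of $\nabla H$ at $(\hat\xi^k_i,\hat\lambda^k_{i+1})$. The applied input $u_k$ is the first input of $z^k$, so $u_k\in U_k$.

The corrector is one full Newton step. It solves a banded system, at a cost of $O(Nn^3)$ operations. In contrast with [1], complementarity is expressed by a projection as in [17], and the change of state enters through the first row of (3) as in [3]. The corrector is switched on only at time $k_0$ because its matrix may be singular earlier.

Call $G$ an *$s$-slope at time $k$* if each $G_i$ lies in the convex hull of the Clarke Jacobians of $\nabla H$ at the points $(\xi_i,\lambda_{i+1})$ of plans with $\|z-p^k\|\le s$. By the mean value theorem [16, Proposition 2.6.5], any two such plans satisfy
$$F(z,x)-F(z',x)=\mathcal M_G(z-z')\quad\text{for some $s$-slope }G. \tag{9}$$
Assumptions 1 and 2 are in force from here through Section VII.

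**Lemma 4.** *For $s\le1/\Lambda$, any two $s$-slopes at the same time satisfy*
$$|(\mathcal M_G-\mathcal M_{G'})\Delta|_*\le\Lambda(s+\sqrt\tau)\|\Delta\| .$$

*Proof.* Over the plans in question, $\sigma_i$ varies by at most $Cs$. If $d_{k+i}>Cs$ or $k+i\ge N$, then $\nabla H$ has a $C$-Lipschitz derivative on the relevant set, so $|G_i-G_i'|\le Cs$. By Assumption 2(c), the other stages have total duration at most $\Lambda(s+\sqrt\tau)$, and on them $|G_i-G'_i|\le C$. ∎

## V. Regularity Along the Closed Loop

Lemma 3 bounds the value function from above by a quadratic. The part of the reference that has already been executed supplies a bound from below.

**Lemma 5.** *At each time $k$ with $k_0\le k\le m$,*
$$V_N(x)\ge\bar v_k+\bar\lambda_k^T(x-\bar\xi_k)-\Lambda|x-\bar\xi_k|^2-\eta\qquad\text{for }|x-\bar\xi_k|\le1/\Lambda .$$

*Proof.* Let $\Phi_i=A_{k-1}\cdots A_{i+1}$. Since $|A_i^{\pm1}|\le1+C\tau$ and $k\tau\le C$, we have $|\Phi_i|\le\Lambda$, and Assumption 2(b) gives
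$$W_k=\tau\sum_{i<k}\Phi_iB_iD_iB_i^T\Phi_i^T\succeq I/\Lambda .$$
For $y\in\mathbb R^n$, let $E(y)$ be the state reached from $\bar\xi_0$ after $k$ steps with the admissible inputs $\mu_i(y)=\Pi(\bar\sigma_i+B_i^T\Phi_i^Ty)$.

Let $|y|,|y'|\le s\le1/\Lambda$. By Gronwall's inequality, the two trajectories are within $\Lambda s$ of the reference and within $\Lambda|y-y'|$ of each other. Except on stages of total duration at most $\Lambda(s+\sqrt\tau)$,
$$\mu_i(y)-\mu_i(y')=D_iB_i^T\Phi_i^T(y-y')+O(\Lambda s|y-y'|).$$
Variation of constants therefore gives
$$|E(y)-E(y')-W_k(y-y')|\le\Lambda(s+\sqrt\tau)|y-y'| .$$
By the contraction principle, every $x$ with $|x-\bar\xi_k|\le1/\Lambda$ equals $E(y)$ for some $|y|\le\Lambda|x-\bar\xi_k|$.

Continue optimally from $x$ for the remaining $N-k$ stages. Global optimality of $\bar z$, together with (6) and (7), yields
$$\bar v_k\le\tau\sum_{i<k}\tilde l_i+V_{N-k}(x)\le-\bar\lambda_k^T(x-\bar\xi_k)+\Lambda|y|^2+V_{N-k}(x).$$
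If $V_N(x)\le2L$, Lemma 1(iii) gives $V_{N-k}(x)\le V_N(x)+\eta$, and the claim follows. If $V_N(x)>2L$, the claim is immediate from Assumption 2(a). ∎

The two bounds force any competitive extremal, however distant its later stages may be, to start with nearly the reference costate.

**Lemma 6.** *Let $k_0\le k\le m$. Let $z$ be as in Lemma 3, at time $k$ and with horizon $N$, and suppose $|\xi_0-\bar\xi_k|\le1/\Lambda$. Put $g(z)=J(z)-\bar v_k-\bar\lambda_k^T(\xi_0-\bar\xi_k)$. Then*
$$|z_0-\bar z_k|^2\le\Lambda\big(\max\{g(z),0\}+|\xi_0-\bar\xi_k|^2+\eta\big).$$

*Proof.* Let $y=\lambda_0-\bar\lambda_k$, so that $|y|\le\Lambda$. For $0<t\le1/\Lambda$, Lemmas 3 and 5 both apply at $x=\xi_0-ty$. If $\Lambda_1$ bounds their quadratic coefficients, comparing them gives
$$t|y|^2\le g(z)+\eta+2\Lambda_1|\xi_0-\bar\xi_k|^2+3\Lambda_1t^2|y|^2 .$$
Take $t=1/\Lambda$ with $t\le1/(6\Lambda_1)$ and absorb the last term. ∎

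**Theorem 1.** *For every $k\ge k_0$ the following hold.*

*(i) If $s\le1/\Lambda$, every $s$-slope at time $k$ satisfies $\|\Delta\|\le\Lambda|\mathcal M_G\Delta|_*$ for all $\Delta$.*

*(ii) If $|x-\bar\xi_k|\le1/\Lambda$, problem (2) has a unique global minimizer $S_k(x)$. Its cost is at most $2L$, and*
$$\|S_k(x)-p^k\|\le\Lambda\big(|x-\bar\xi_k|+\sqrt\eta\big). \tag{10}$$

*Proof.* If $k>m$, then $p^k$ and all minimizers at $x$ have norm at most $r$. Both claims then follow from Lemma 2, (5) and (9). Suppose now that $k_0\le k\le m$.

*Step 1: every minimizer satisfies (10).* The tail $(\bar z_k,\dots,\bar z_N)$ is a minimizer with horizon $N-k$. Applying Lemma 3 to it, and then Lemma 1(iii), gives
$$V_N(x)\le\bar v_k+\bar\lambda_k^T(x-\bar\xi_k)+\Lambda|x-\bar\xi_k|^2+\eta\le2L .$$
Let $z$ be any minimizer at $x$, and put $\gamma_i=|z_i-p^k_i|$. Lemma 6 gives $\gamma_0\le\Lambda(|x-\bar\xi_k|+\sqrt\eta)$.

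Both plans satisfy the stage equations for $i<m$. If $\gamma_i\le1$, then $\gamma_{i+1}\le1+\Lambda\tau\le2$, because $\|z\|\le\Lambda$. The Lipschitz constant of $\nabla H$ at that stage is then at most $C$, so
$$\gamma_{i+1}\le\gamma_i+C\tau(\gamma_i+\gamma_{i+1}).$$
By induction, $\gamma_i\le\Lambda\gamma_0\le1$ for $i\le m$. From stage $m$ onward both plans have norm at most $r$. Lemma 2 on these stages, with (5), gives $\gamma_i\le C(\gamma_m+\eta)$.

*Step 2: an auxiliary operator.* Let $\mathcal M'_G$ be $\mathcal M_G$ with its first row $\Delta\xi_0$ replaced by $\Delta\xi_m$. For an $s$-slope with $s\le r$, Lemma 2 bounds the stages $i\ge m$, and Gronwall's inequality run backward bounds the others. Thus
$$\|\Delta\|\le\Lambda|\mathcal M'_G\Delta|_* , \tag{11}$$
and $\mathcal M'_G$ is invertible.

*Step 3: the homogeneous equation.* Fix a $0$-slope $G$. Let $\Delta$ satisfy $|\Delta_0|=1$, and suppose that all rows of $\mathcal M_G\Delta$ other than the first vanish. Gronwall's inequality run forward and Lemma 2 give $\|\Delta\|\le\Lambda$. We claim that
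$$|\Delta\xi_0|\ge1/\Lambda. \tag{12}$$

Let $s$ be a number of the form $1/\Lambda$, to be chosen. The constants below do not depend on $s$, and by (4) we may assume $\sqrt\tau\le s$ and $T\eta\le s^3$. For $t\in[0,s]$, let $F'(z,t)$ be (3) with its first row replaced by $\xi_m-\bar\xi_{k+m}-t\Delta\xi_m$.

By (5), (9), (11) and Lemma 4, the map $z\mapsto z-(\mathcal M_G')^{-1}F'(z,t)$ sends a ball of radius $\Lambda s$ about $p^k$ into itself and has Lipschitz constant at most $1/2$ there. Its fixed point $z(t)$ is an extremal, and $\|z(0)-p^k\|\le\Lambda\eta$. For a suitable $\Lambda s$-slope $G'$,
$$\mathcal M'_{G'}\big[z(t)-z(t')-(t-t')\Delta\big]=(t-t')(\mathcal M'_G-\mathcal M'_{G'})\Delta .$$
Therefore
$$\|z(t)-z(t')-(t-t')\Delta\|\le\Lambda s|t-t'| . \tag{13}$$

In particular, $z(t)$ is Lipschitz. By (6) and (7), $\frac{d}{dt}J(z(t))=\lambda_0(t)^T\dot\xi_0(t)$ almost everywhere. Using (13),
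$$\frac{d}{dt}g(z(t))=(\lambda_0(t)-\bar\lambda_k)^T\dot\xi_0(t)\le\Lambda s\big(|\Delta\xi_0|+s\big).$$
A stagewise comparison with $p^k$ gives $g(z(0))\le\Lambda T\eta\le\Lambda s^3$. Hence
$$g(z(s))\le\Lambda s^2\big(|\Delta\xi_0|+s\big),\qquad|\xi_0(s)-\bar\xi_k|\le s\big(|\Delta\xi_0|+\Lambda s\big).$$
Lemma 6 now yields $|z_0(s)-\bar z_k|^2\le\Lambda_2s^2(|\Delta\xi_0|+s)$. On the other hand, (13) gives $|z_0(s)-\bar z_k|\ge s-\Lambda s^2\ge s/2$. Choosing $s\le1/(8\Lambda_2)$ proves (12).

*Step 4: conclusion.* Let $\Delta$ be arbitrary. Put $b=\mathcal M_G\Delta$, $\Delta'=(\mathcal M'_G)^{-1}b$ and $\Delta''=\Delta-\Delta'$. By (11), $\|\Delta'\|\le\Lambda|b|_*$. All rows of $\mathcal M_G\Delta''$ other than the first vanish, so Step 3 and homogeneity give
$$\|\Delta''\|\le\Lambda|\Delta\xi_0''|\le\Lambda\big(|b|_*+\|\Delta'\|\big).$$
This proves (i) for $G$, and Lemma 4 extends it to all $s$-slopes with $s\le1/\Lambda$. By Step 1 and (9), any two minimizers at $x$ satisfy $\mathcal M_{G'}(z-z')=0$ for such a slope $G'$, so they coincide. ∎

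## VI. ISS Properties of the SSPC Method

Define the optimizer error and the change of the ideal plan by
$$e_k=\|z^k-S_k(x_k)\|,\qquad\chi_k=\|S_{k+1}(x_{k+1})-\mathcal PS_k(x_k)\| .$$
The next theorem gives a contraction on a neighborhood that is uniform across active set changes.

**Theorem 2.** *There is $\rho\in[1/\Lambda,\varepsilon]$ with the following property. Let $k\ge k_0$, and suppose that $e_k$, $|x_k-\bar\xi_k|$ and $|x_{k+1}-\bar\xi_{k+1}|$ are at most $\rho$. Then the corrector at time $k+1$ is well defined, and*
$$\chi_k\le\Lambda\tau\big(e_k+|w_k|+\eta|x_k|\big), \tag{14}$$
$$e_{k+1}\le\varepsilon\big(e_k+\tau|w_k|+\tau\eta|x_k|\big). \tag{15}$$

*Proof.* Since $k\ge1$, we have $\mathcal Pp^k=p^{k+1}$. By (10), the plans $\mathcal Pz^k$, $\mathcal PS_k(x_k)$ and $S_{k+1}(x_{k+1})$ lie within $\Lambda(\rho+\sqrt\eta)$ of $p^{k+1}$. For small $\rho$, Theorem 1(i) applies to all the slopes involved.

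Write $z^*=S_k(x_k)$. Only two parts of $F(\mathcal Pz^*,x_{k+1})$ can be nonzero. The first row is
$$\xi_1^*-x_{k+1}=\tau B(x_k)(\mu^*_0-u_k)-\tau w_k,$$
where $|\mu_0^*-u_k|\le Ce_k$. The last stage has norm $\tau|\nabla H(z^*_N)|$, which is at most $\tau\eta|x_k|$ by Lemma 1. Theorem 1(i) and (9) give (14).

If $G$ is the Jacobian used by the corrector, then (9) gives a slope $G'$ with
$$z^{k+1}-S_{k+1}(x_{k+1})=\mathcal M_G^{-1}(\mathcal M_G-\mathcal M_{G'})\big(\mathcal Pz^k-S_{k+1}(x_{k+1})\big). \tag{16}$$
By Theorem 1(i) and Lemma 4,
$$e_{k+1}\le\Lambda(\rho+\sqrt\eta+\sqrt\tau)(e_k+\chi_k).$$
Inserting (14) and taking $\rho$ small enough gives (15). ∎

## VII. ISS Properties of Suboptimal MPC

It remains to show that the closed loop stays where Theorem 2 applies. This gives the main result.

**Theorem 3.** *There are absolute constants $\alpha>\beta>0$ such that the following holds. Let Assumptions 1 and 2 and condition (4) be satisfied, and suppose that*
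$$|x_0-\bar\xi_0|\le\delta,\qquad\|z^0-\bar z\|\le\delta,\qquad\sup_k|w_k|\le\delta,\qquad\delta\le\exp(-L^\alpha).$$
*Then the closed loop (1), (8) is well defined, with $u_k\in U_k$ and $|x_k-\bar\xi_k|\le\varepsilon$ for all $k$. For all $k\ge k_0$:*

*(i) Problem (2) has a unique global minimizer at $x_k$, and $u_k$ differs from the ideal MPC input by at most $L^\beta e_k$.*

*(ii) The error satisfies (15), starting from $e_{k_0}\le\exp(L^\beta)(\delta+\sqrt\eta)$.*

*(iii) For $k_0\le j<k$,*
$$|x_k|+e_k\le L^\beta\exp\!\big(-(k-j)\tau/L^\beta\big)\big(|x_j|+e_j\big)+\exp(L^\beta)\max_{j\le i<k}|w_i| .$$

*Proof.* *Initialization.* For $k<k_0$ we have $|u_k-\bar\mu_k|\le C\delta$. Gronwall's inequality gives $|x_k-\bar\xi_k|\le\Lambda\delta$ for $k\le k_0$. Also $\|\hat z^{k_0}-p^{k_0}\|\le\delta+\eta$. By Theorem 1 and the identity (16) at time $k_0$, there is $\delta_1=\Lambda(\delta+\sqrt\eta)$ such that
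$$e_{k_0}\le\delta_1,\qquad\|S_{k_0}(x_{k_0})-p^{k_0}\|\le\delta_1 .$$

*Invariance.* Choose $m_1$ so that the minimizers in Lemma 1(iii) satisfy $|\xi_i|\le\rho/8$ for $i\ge m_1$. Since $\log(1/\rho)\le C$, we can take $m_1\tau\le C$, and hence $m_1\le N$.

We show by induction that $|x_k-\bar\xi_k|\le\rho/2$ and $e_k\le\delta_1$ for $k\ge k_0$. Suppose that this holds up to $k$. Then
$$|x_{k+1}-\bar\xi_{k+1}|\le\rho/2+C\tau+\eta\le\rho .$$
Theorem 2 gives $e_{k+1}\le\delta_1$, and $\chi_j\le\Lambda\tau\delta_1$ for $k_0\le j\le k$.

Let $\xi^{(j)}_i$ be the $i$th state of $S_j(x_j)$. Since $\mathcal P$ is nonexpansive, summing the $\chi_j$ gives
$$|x_{k+1}-\xi^{(j)}_{k+1-j}|\le\Lambda\delta_1\qquad\text{whenever }j\ge k_0\text{ and }0\le k+1-j\le m_1 .$$
If $k+1-k_0\le m_1$, take $j=k_0$ to obtain $|x_{k+1}-\bar\xi_{k+1}|\le\Lambda\delta_1$. Otherwise take $j=k+1-m_1$ to obtain $|x_{k+1}|\le\rho/8+\Lambda\delta_1$, while $|\bar\xi_{k+1}|\le\rho/8$. In both cases the deviation is at most $\rho/2$ once $\alpha$ is large. This completes the induction and proves (i) and (ii).

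*Stability.* Lemma 1 gives $|\xi_i^{(k)}|\le C_1\exp(-2\omega i\tau)|x_k|$ for some $\omega=1/C$. Let $m_2$ be the least integer with $C_1\exp(-\omega m_2\tau)\le1$, and define
$$Y_k=\max_{0\le i\le m_2}\exp(\omega i\tau)\,|\xi_i^{(k)}| .$$
Then $|x_k|\le Y_k\le C_1|x_k|$. The corresponding term with $i=m_2+1$ is at most $|x_k|$, and all the weights are at most $C$. Shifting the index therefore gives
$$Y_{k+1}\le\exp(-\omega\tau)Y_k+C\chi_k .$$
Adding (15) and using (14) and (4), we obtain
$$Y_{k+1}+e_{k+1}\le(1-\omega\tau/2)(Y_k+e_k)+\Lambda\tau|w_k| .$$
Iterating this inequality proves (iii). ∎

**Remark 1.** By (15), the asymptotic gain from the disturbance to the optimizer error is at most $2\varepsilon\tau$, apart from the horizon term. Any state constraint that the reference, extended by zero, meets with margin $\varepsilon$ is met in closed loop.

## VIII. A Worst-Case Example

This section shows that tracking cannot in general start at time zero, and that the margin in Theorem 3 must be exponentially small.

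A *black-box method* is a randomized algorithm that knows $f$, $P$, $\tau$, $N$, the input sets, the exact reference $\bar z$ and the measured states. It accesses $q$ through at most $R$ queries, each of which returns the value and all derivatives at one point. It *succeeds at $x$* if it outputs a plan within distance $1/5$ of a minimizer at $x$.

**Theorem 4.** *There are absolute constants $c,L_0>0$ such that the following holds for $L\ge L_0$, $n\ge4$, $\tau\le1$ and $T\ge L$. Put $\delta=\exp(-c\sqrt L)$ and $k_0=\lceil1/\tau\rceil$. There are a fixed unit vector $v$ and a random problem satisfying Assumptions 1 and 2 on which every black-box method succeeds with probability at most*
$$(R+N+1)\,(5/8)^{n-2}$$
*in each of the following situations:*

*(a) at $x=\bar\xi_0-sv$, for any fixed $s\in(0,1]$;*

*(b) at $x=x_{k_0}$, where $x_0=\bar\xi_0$, $w_k=-\delta v$, and the method chooses inputs with $|u_k-\bar\mu_k|\le\delta/2$ for $k<k_0$.*

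*Proof.* Let $D=\sqrt L$. Write $x=(\theta,y)\in\mathbb R\times\mathbb R^{n-1}$, and take
$$a=0,\quad B=\operatorname{diag}(1/D,I),\quad P=\operatorname{diag}(D,I),\quad U_k=\mathbb R^n,\quad\bar\xi_0=(5,0).$$
Fix a unit vector $v_1\in\mathbb R^{n-1}$, let $v=(0,v_1)$, and draw $v_2$ uniformly from the unit sphere of $v_1^\perp$. Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $[1,4]$ and equal to $1$ on $[2,3]$. Let $\varphi$ be smooth, radial and radially nonincreasing, with $\varphi(0)=1$ and support in the unit ball. Set
$$q(x)=\tfrac12|x|^2+\kappa\,\psi(\theta)\big(1-\varphi(y-2v_1)-\varphi(y-2v_2)\big).$$
This is a wall with two gates, namely the disjoint unit balls about $2v_1$ and $2v_2$. The absolute constant $\kappa$ is fixed below. Assumption 1 then holds for large $L$.

*Every minimizer uses a gate.* Let $\theta_0\in[4,6]$ and $|y_0|\le1$. Move $y$ to $2v_1$ in about one time unit, move $\theta$ to $0$ in about $D$ time units, and return $y$ to $0$. This costs at most $c_0D$, where $c_0$ is absolute and independent of $\kappa$.

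A minimizer must therefore reach $\theta<2$, since $2T>c_0D$. Its steps in $\theta$ are at most $\sqrt{2\tau c_0/D}\le1/2$, so the steps that start in $[2,3]$ have total length at least $1/2$. If it avoids both gates, each such step costs at least
$$\tau\kappa+\frac{D^2|\theta_{i+1}-\theta_i|^2}{2\tau}\ge\sqrt{2\kappa}\,D\,|\theta_{i+1}-\theta_i| .$$
With $\kappa=8c_0^2$ the total is at least $2c_0D$, a contradiction.

*The reference.* For the initial state $(5,0)$, replacing each $y_i$ by $|y_i|v_1$ does not increase the cost. Hence a minimizer of the problem restricted to $y\in\mathbb Rv_1$ is a global minimizer. Fix one as $\bar z$. Neither its states nor its costates depend on $v_2$.

The inequality $|\xi_i|^2\le|\xi_{i+1}|^2+2\tau l(\xi_i,\mu_i)$ gives $|\bar\xi_i|^2\le2c_0D$. Every window of $k_0$ stages contains one with $|\bar\mu_i|^2\le2c_0D$, and $|\bar\lambda_{i+1}|\le D|\bar\mu_i|$. The costate changes by $\tau|\nabla q|$ per stage. Thus $\|\bar z\|$ is at most an absolute multiple of $D^{3/2}$, which is below $L$. Also $W_{k_0}\succeq I/L$, and condition 2(c) is vacuous. So Assumption 2 holds.

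By the Cauchy-Schwarz inequality, $|\bar\theta_i-5|^2\le2c_0i\tau/D$. The reference is therefore clear of the wall while $i\tau<D/(2c_0)$. On this range,
$$\bar y_{i+1}-2\bar y_i+\bar y_{i-1}=\tau^2\bar y_i,\qquad\bar y_0=0,$$
so $\bar y_i$ is a fixed vector times $\sinh(\omega i)$, with $\omega\in[\tau/2,\tau]$. The bound $|\bar y_i|^2\le2c_0D$ at the end of the range gives $|\bar y_{k_0}|\le\delta/10$, provided that $c$ is small and $L_0$ is large.

*The hidden gate is optimal.* Let $\nu=(v_2-v_1)/\sqrt2$. In both situations the state satisfies $\theta\in[4,6]$, $|y|\le1$ and $\nu^Ty>0$. In (b), the last inequality follows from $1/\sqrt2-1/2>1/10$.

Take a minimizer from this state and put $\gamma_i=\nu^Ty_i$. Reflection in $\nu^\perp$ preserves $q$ and the terminal cost. Replacing each $\gamma_i$ by $|\gamma_i|$ thus gives another minimizer. This replacement would strictly lower the cost if $\gamma_i\gamma_{i+1}<0$ for some $i$. So the first nonpositive $\gamma_j$, if there is one, equals zero.

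If $j<N$, stationarity of the reflected plan with respect to $\gamma_j$ gives $|\gamma_{j-1}|+|\gamma_{j+1}|=0$, because the normal derivative of $q$ vanishes on the mirror. This contradicts $\gamma_{j-1}>0$. Hence $\gamma_i\ge0$ for all $i$. The first gate lies in $\{\nu^Ty<0\}$, so the minimizer uses the second gate.

*Counting.* Run the method with the term $\varphi(y-2v_2)$ deleted from $q$. The queries, states and output of this run are independent of $v_2$. The true run coincides with it unless a query meets the second gate. Success therefore requires one of its $R$ queries or $N+1$ output states to satisfy $|y-2v_2|\le6/5$.

For a fixed $y$, this confines $v_2$ to a cap $\{\hat y^Tv_2\ge4/5\}$, where $\hat y$ is a unit vector in $v_1^\perp$. The sector of the unit ball over this cap lies in the ball of radius $5/8$ about $5\hat y/8$. Comparing volumes, as in [18], shows that the cap has probability at most $(5/8)^{n-2}$. A union bound completes the proof. ∎

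**Remark 2.** In this example the minimizers on the two sides of the mirror stay on their own sides and use different gates. No selection of minimizers is continuous at $\bar\xi_0$, so tracking theorems that assume a Lipschitz global solution map do not apply there. If the gates are replaced by a spherical shell, rotation produces a continuum of minimizers at $\bar\xi_0$, none of which satisfies a second order sufficient condition. Theorem 3 covers both problems.

By part (a), an exact warmstart does not make the problem tractable under an arbitrarily small change of the initial state. By Theorem 3, following the same plan for one time unit does make it tractable, in a neighborhood whose size is independent of $n$.

## IX. Conclusions

For fast-sampled, input-constrained control-affine systems with long horizons, the regularity assumed in the analysis of suboptimal MPC follows from first order conditions on one globally optimal plan. After an initial controllable interval, one semismooth Newton step per sample tracks the global minimizer under small disturbances and gives an ISS closed loop. The disturbance margin is at least $\exp(-L^\alpha)$, and the example shows that it cannot in general reach $\exp(-c\sqrt L)$.

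The result requires one global solve at the start and does not cover active state constraints. The exponent $\alpha$ has not been optimized. Open questions include the treatment of active state constraints and whether the restriction on the sampling period can be made polynomial in $L$.

## Appendix

Let $K=-B_\circ^TP$ and $A_c=A+B_\circ K$. The Riccati equation gives $A_c^TP+PA_c\preceq-Q\preceq-(2/L)I$. Testing this inequality on eigenvectors of $P$ gives $P\succeq I/C$. Hence $I+\tau A_c$ contracts the norm $|\cdot|_P$ by a factor $1-\tau/C$, and its transpose contracts $|\cdot|_{P^{-1}}$ by the same factor. Write $l_i=l(\xi_i,\mu_i)$.

**Proof of Lemma 1.** (i) Since $|f|\le L(|\xi|+|\mu|)$,
$$|\xi_i|^2\le|\xi_{i+1}|^2+2\tau|\xi_i||f|\le|\xi_{i+1}|^2+C\tau l_i .$$
Summing gives the first claim. For $|x|\le1/C$, the feedback $\mu=K\xi$ is admissible and contracts $|\xi|_P$ by $1-\tau/C$. This gives the second claim.

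(ii) Suppose that $|\lambda_{j+1}|\le L^{-2}$. Then $\mu_j=\sigma_j$, so $B_\circ^T\lambda_{j+1}=-\mu_j+O(|\xi_j|)$. The costate equation becomes
$$\lambda_j=(I+\tau A_c^T)\lambda_{j+1}+O\big(\tau\sqrt{l_j}\big).$$
The contraction and the convexity of the square give $|\lambda_j|^2_{P^{-1}}\le|\lambda_{j+1}|^2_{P^{-1}}+C\tau l_j$. Since $|\lambda_N|^2_{P^{-1}}=2v_N$, backward induction gives $|\lambda_j|^2\le Cv_j$ for $j\ge i$. The condition $v_i\le1/C$ maintains the supposition at each step.

(iii) Tails of minimizers are optimal. So $v_i\le C|\xi_i|^2$, by (i) if $|\xi_i|\le1/C$ and by $v_i\le2L$ otherwise. Thus
$$v_{i+1}\le v_i-\tau|\xi_i|^2/L\le(1-\tau/C)v_i ,$$
which is the decay estimate. By (ii), $|\lambda_i|\le1$ once $i\tau\ge C$. Before that time,
$$|\lambda_i|\le\big(1+\tau L(1+|\mu_i|)\big)|\lambda_{i+1}|+C\tau ,$$
and $\tau\sum|\mu_i|\le C$ by the Cauchy-Schwarz inequality. Hence $\|z\|\le\Lambda$.

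Finally, follow the minimizer for $\min(N',N'')$ stages and then use the feedback $K$. This costs at most $V_{N'}(x)+C\exp(-T/C)\le V_{N'}(x)+\eta$. ∎

**Proof of Lemma 2.** For small $r$, the projection is the identity on the ball and $|G_i-\nabla^2H(0)|\le Cr$. Let $b=\mathcal M_G\Delta$ and $\nu_i=\Delta\lambda_i-P\Delta\xi_i$. Using $PA_c+A^TP+Q=0$, the stage equations become
$$\nu_i=(I+\tau A_c^T)\nu_{i+1}+b_i',\qquad\Delta\xi_{i+1}=(I+\tau A_c)\Delta\xi_i-\tau B_\circ B_\circ^T\nu_{i+1}+b_i'',$$
where
$$|b_i'|+|b_i''|\le C|b_i|+C\tau(r+\tau)\|\Delta\| .$$
The boundary rows prescribe $\nu_N$ and $\Delta\xi_0$. Solve the first recursion backward and the second forward, using $\sum_j(1-\tau/C)^{|i-j|}|b_j|\le C|b|_*$. This gives
$$\|\Delta\|\le C|b|_*+C(r+\tau)\|\Delta\| .$$
The last term is absorbed for $r=1/C$ small enough. ∎

**Proof of Lemma 3.** Starting from $x$, apply $\mu_i$ for $i<m$ and $\mu_i+K\tilde\xi_i$ for $i\ge m$. For both kinds of extremal, $\tau\sum_{i<m}|\mu_i|\le C$. Hence $|\tilde\xi_i|\le\Lambda|\tilde\xi_0|$ for $i\le m$.

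For $i\ge m$ we have $|z_i|\le2r$, $\mu_i=\sigma_i$ and $|\mu_i|\le1/(2L)$, and
$$\tilde\xi_{i+1}=(I+\tau A_c)\tilde\xi_i+O\big(\tau(r+|\tilde\xi_i|)|\tilde\xi_i|\big).$$
For $r=1/C$ small enough, $|\tilde\xi_i|_P$ contracts by $1-\tau/C$ at each step, and the inputs are admissible. The term $(\mu_i-\sigma_i)^T\tilde\mu_i$ vanishes at every stage. The quadratic terms in (6), together with the one from the terminal cost, sum to at most $\Lambda|\tilde\xi_0|^2$. ∎

**Proof of Proposition 1.** If $d_i\le s\le\varepsilon$, some component of $\bar\sigma_i$ is within $s$ of a bound of $U_i$, and so has magnitude at least $1/(2L)$. By Lemma 1 this occurs only for $i\tau\le C$, that is, during at most $C/(M\tau)$ periods of length $M$.

Within one period, $\bar\sigma_i$ varies by at most $C\sqrt\tau$. Since $|\bar\sigma_i|\le L^2$, at most $C$ components reach magnitude $1/(2L)$ during that period. Each bound takes $M$ values, spaced at least $\zeta/(LM)$ apart. So at most $C\big(1+M(s+\sqrt\tau)/\zeta\big)$ stages of the period have $d_i\le s$. Summing over the periods gives
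$$\tau\,\#\{i:d_i\le s\}\le C(s+\sqrt\tau)/\zeta . \qquad ∎$$
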